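# Almost every Tikhonov regularization stabilizes a vector optimization problem on a compact subset of $\mathbb R^n$: the critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

We minimize a continuous function on a compact subset of $\mathbb R^n$. Its values lie in a Banach space of dimension $m\le\infty$, ordered by a closed convex pointed cone with an interior point $e$. We prove that, for almost every $(\lambda,c)$, adding the term $\lambda|x-c|^2e$ yields a weakly well-posed problem with the containment property. Its whole solution set is Hölder stable of every order below $1/\min\{n+2,2m\}$. The exponent is sharp: for $m\ge2$ and a Baire-typical continuous objective on the cube, no term $g(x)e$ with $g\in C^\infty$ gives a higher order.

## 1. Introduction

Stability theorems in vector optimization are usually conditional. Bednarczuk 1994 derived upper Hausdorff continuity of the solution set from weak well-posedness and the containment property. Hölder estimates for minimal points follow when a rate of containment is prescribed (Bednarczuk 2002). Such conditions can fail for compact problems, and without convexity they are hard to verify.

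In scalar optimization this difficulty can be removed by a small change of the objective. For a continuous function on a compact subset of $\mathbb R^n$, almost every linear perturbation gives a unique minimizer with quadratic growth. This follows from Alexandrov's theorem on second derivatives of convex functions. In this paper we ask whether finitely many parameters can stabilize the *whole* solution set of an arbitrary vector problem, and at what rate.

Let $Y$ be a real Banach space of dimension $m$, $1\le m\le\infty$. It is ordered by a closed convex pointed cone $\mathcal K$ with nonempty interior, so that $y\preceq y'$ means $y'-y\in\mathcal K$. We fix $e\in\operatorname{int}\mathcal K$ and rescale the norm so that $e+B_Y\subset\mathcal K$, where $B_Y$ is the closed unit ball.

A **problem** $(f,A)$ consists of a nonempty compact subset $A$ of a metric space $X$ and a continuous function $f:A\to Y$:

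$$\mathcal K\text{-minimize } f \text{ on } A .$$

A point $x\in A$ is a **minimal solution** if there is no $a\in A$ with $f(x)-f(a)\in\mathcal K\setminus\{0\}$. The set of minimal solutions is $S(f,A)$, and its image is $Min(f,A)$. Replacing $\mathcal K\setminus\{0\}$ by $\operatorname{int}\mathcal K$ gives the set $WS(f,A)$ of **weak minimal solutions**. When $X$ is a Hilbert space, the **Tikhonov regularization** of $f$ is

$$f_{\lambda,c}(x)=f(x)+\lambda|x-c|^2e,\qquad \lambda>0,\ c\in X .$$

For $X=\mathbb R^n$ we put

$$\kappa=\min\{n+2,\,2m\}.$$

The two main results are the following.

* For every problem in $\mathbb R^n$ and almost every $(\lambda,c)$, the problem $(f_{\lambda,c},A)$ is weakly well-posed and has the containment property. Its solution set is Hölder stable of every order below $1/\kappa$, in the Hausdorff metric, under perturbations of both the objective and the feasible set (Theorem 5.1).
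* For $m\ge2$ and a typical continuous $f$ on the cube, none of the objectives $f+ge$, $g\in C^\infty$, is Hölder stable of an order above $1/\kappa$ (Theorem 6.2).

Thus, in the worst case, a random quadratic term gives the same critical exponent as the best smooth term $ge$ chosen with knowledge of $f$. We do not decide the endpoint order $1/\kappa$, and the second result concerns only terms in the fixed direction $e$.

For fixed finite $m$, the constants in the underlying estimate are polynomial in $n$. This yields Hölder stability, for a dense set of parameters, on compact subsets of a Hilbert space whose widths decay fast enough (Theorem 5.4). We also explain the role of the quadratic term. If $m\ge2$ and $X$ is compact without isolated points, a finite-dimensional space of regularizers works uniformly for all problems exactly when, together with the constants, it is a Korovkin space (Theorem 4.1).

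Regularization of Pareto sets goes back to Molodtsov 1978. Dubov 1981 gave a scheme after which the set of Pareto optimal values is almost surely stable. Yu 1992 proved Baire-generic continuity of weak solution sets in the space of all continuous objectives. Miglierina, Molho 2003 obtained well-posedness from convexity, and Rocca 2021 proved density and genericity theorems for well-posedness at a single solution. As far as we know, no rate for the whole solution set, valid for all continuous objectives after a finite-parameter regularization, has been published.

Quadratic terms in a direction $e$ are used in the proximal method of Bonnel, Iusem, Svaiter 2005. The idea that random parameters make near-ties unlikely comes from the isolation lemma of Mulmuley, Vazirani, Vazirani 1987. It also underlies the smoothed analysis of discrete Pareto sets by Röglin, Teng 2009 and Moitra, O'Donnell 2012. The use of the functions $|x-z|^2$ to single out a point $z$ is Korovkin's.

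## 2. Definitions and preliminary results

We use the scalarizing functional of Gerth, Weidner 1990,

$$\xi(y)=\min\{t\in\mathbb R\mid y\preceq te\}.$$

It is sublinear, monotone and $1$-Lipschitz, and $\xi(y+te)=\xi(y)+t$. Moreover, $\xi(y)\le0$ if and only if $-y\in\mathcal K$, and $\xi(y)<0$ if and only if $-y\in\operatorname{int}\mathcal K$.

For every integer $d$ with $1\le d<m$, we can identify $\mathbb R^d$ with a subspace of $Y$ so that

$$\xi(p)\ge|p|_\infty\qquad(p\in\mathbb R^d).\tag{1}$$

Indeed, on a $(d+1)$-dimensional subspace containing $e$ there is a linear functional which is positive on the nonzero elements of $\mathcal K$. On its kernel $\xi$ is positive away from $0$, and it remains to scale the coordinates.

Compact sets have the domination property (see Luc 1989), so $f(A)\subset Min(f,A)+\mathcal K$. Consequently, for each $p\in Y$, the function $\xi(f(\cdot)-p)$ attains its minimum over $A$ at some point of $S(f,A)$.

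We define the **gap** and the sets of approximate solutions by

$$\Delta_f(x)=\max_{a\in A}\,[-\xi(f(a)-f(x))],\qquad W_\varepsilon(f,A)=\{x\in A\mid\Delta_f(x)\le\varepsilon\}.$$

Thus $x\in W_\varepsilon$ means that no $a\in A$ satisfies $f(x)-f(a)-\varepsilon e\in\operatorname{int}\mathcal K$. In particular $W_0=WS$, and $W_\varepsilon$ contains the $\varepsilon e$-minimal solutions of Loridan 1984. The gap is nonnegative and jointly continuous in $(f,x)\in C(A,Y)\times A$.

**DEFINITION 2.1** (Bednarczuk 1994) *For $k\in\mathcal K$ let*

$$\Pi(k)=\{x\in A\mid f(x)\preceq\eta+k\text{ for some }\eta\in Min(f,A)\}.$$

*The problem is **weakly well-posed** if $\sup_{x\in\Pi(k)}\operatorname{dist}(x,S(f,A))\to0$ as $k\to0$.*

*It has the **containment property** (CP) if for every $\rho>0$ there is $\varepsilon>0$ such that $y+\varepsilon B_Y\subset Min(f,A)+\mathcal K$ whenever $y\in f(A)$ and $\operatorname{dist}(y,Min(f,A))>\rho$.*

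We write $d_H$ for the Hausdorff distance. The **distance between two problems** is the Hausdorff distance between their graphs in $X\times Y$, equipped with the maximum metric.

**DEFINITION 2.2** *The problem $(f,A)$ is **stable with modulus** $\psi$ if there is $C$ such that, for all small $\varepsilon>0$,*

*(i) $\operatorname{dist}(x,S(f,A))\le C\psi(\varepsilon)$ for all $x\in W_\varepsilon(f,A)$,*

*(ii) $d_H(S(f',A'),S(f,A))\le C\psi(\varepsilon)$ for every problem $(f',A')$ at distance at most $\varepsilon$ from $(f,A)$.*

*For $\psi(\varepsilon)=\varepsilon^\theta$ we call it **Hölder stable of order** $\theta$.*

All these properties will be derived from the following one. An $\varepsilon$-minimizer of a real function is a point at which its value exceeds the minimum by at most $\varepsilon$.

**DEFINITION 2.3** *Let $r,\varepsilon>0$. The problem $(f,A)$ is **$(r,\varepsilon)$-well-posed** if for every $x\in W_\varepsilon(f,A)$ there is $p\in Y$ such that all $\varepsilon$-minimizers of $\xi(f(\cdot)-p)$ on $A$ lie at distance less than $r$ from $x$.*

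Adding a constant to $f$ does not affect this property. The property is also open in $C(A,Y)$. To see this, suppose that it fails for $f_i$ at $x_i$, where $f_i\to f$ and $x_i\to x$. Then $x\in W_\varepsilon(f,A)$. For any $p$ there are $\varepsilon$-minimizers of $\xi(f_i(\cdot)-p)$ at distance at least $r$ from $x_i$. A cluster point of these shows that the property fails for $f$ at $x$.

**PROPOSITION 2.4** *Suppose that $(f,A)$ is $(r,\varepsilon)$-well-posed. Then*

*(i) $\operatorname{dist}(x,S(f,A))<r$ for all $x\in W_\varepsilon(f,A)$,*

*(ii) $d_H(S(f',A'),S(f,A))\le r+\varepsilon/2$ for every problem $(f',A')$ at distance at most $\varepsilon/2$ from $(f,A)$.*

*If for every $r>0$ there is such an $\varepsilon>0$, then $(f,A)$ is weakly well-posed and has (CP).*

PROOF. Assertion (i) holds because $\xi(f(\cdot)-p)$ has a minimizer in $S(f,A)$.

For (ii), call $a\in A$ and $a'\in A'$ partners if $(a,f(a))$ and $(a',f'(a'))$ are at distance at most $\varepsilon/2$. Every point of either set has a partner. Let $x'\in S(f',A')$ have the partner $x$. For any $a\in A$ with partner $a'$,

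$$\xi(f(a)-f(x))\ge\xi(f'(a')-f'(x'))-\varepsilon\ge-\varepsilon .$$

Hence $x\in W_\varepsilon(f,A)$, and (i) gives $\operatorname{dist}(x',S(f,A))\le r+\varepsilon/2$.

Conversely, let $x\in S(f,A)$ and take $p$ from Definition 2.3. Some $x'\in S(f',A')$ minimizes $\xi(f'(\cdot)-p)$. Its partner is an $\varepsilon$-minimizer of $\xi(f(\cdot)-p)$, so $x'$ is within $r+\varepsilon/2$ of $x$.

We turn to the last assertion. If $f(x)\preceq\eta+k$ with $\eta\in Min(f,A)$, then

$$\xi(f(a)-f(x))\ge\xi(f(a)-\eta)-\|k\|\ge-\|k\|\qquad(a\in A).$$

So $\Pi(k)\subset W_{\|k\|}$, and (i) gives weak well-posedness.

Given $\rho>0$, choose $r$ so that $f$ varies by at most $\rho$ between points at distance less than $r$, and take the corresponding $\varepsilon$. If $\operatorname{dist}(f(x),Min(f,A))>\rho$, then $x\notin W_\varepsilon$ by (i). Therefore

$$f(x)\in f(A)+\varepsilon e+\mathcal K\subset Min(f,A)+\varepsilon e+\mathcal K .$$

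Since $e+B_Y\subset\mathcal K$, this proves (CP). ■

## 3. Well-posedness of regularized problems

Let $N(t)$ be the least number of sets of the form $p+\mathbb Re+tB_Y$ which cover $f(A)$. It does not change when a term $g(x)e$ is added to $f$. If $m<\infty$, comparison of volumes in $Y/\mathbb Re$ gives

$$N(t)\le\bigl(1+2\operatorname{diam}f(A)/t\bigr)^{m-1}.\tag{2}$$

The next theorem is the basic estimate. Its main case is $X=E=\mathbb R^n$.

**THEOREM 3.1** *Suppose that*

* *$X$ is a Hilbert space and $E$ is a subspace of dimension $n\ge1$,*
* *$0<r\le1$, and every $x\in A$ satisfies $|x|\le R-1$ and $\operatorname{dist}(x,E)\le r/(4\sqrt n)$,*
* *$c$ is uniformly distributed in $\{z\in E\mid |z|\le R\}$,*
* *$\lambda$ is independent of $c$ and has the gamma distribution with shape $n+1$ and mean $\alpha>0$.*

*Put $\beta=\alpha r^2/(32n^2)$. Then, for every $\varepsilon>0$,*

$$\mathbb P\{(f_{\lambda,c},A)\text{ is not }(r,\varepsilon)\text{-well-posed}\}\le\frac\varepsilon\beta\,\min\bigl\{2(4R/r)^n,\ 18N(\beta/5)\bigr\}.$$

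PROOF. We use the parameter $\omega=(\lambda,v)$, where $v=\lambda c$. Up to a constant, $\lambda|x-c|^2$ equals

$$g_\omega(x)=\lambda|x|^2-2\langle v,x\rangle .$$

Put $\sigma=\alpha/(n+1)$. Since $dv=\lambda^n\,dc$, the density of $\omega$ is proportional to $\exp(-\lambda/\sigma)$ on the cone

$$\Omega=\{(\lambda,v)\in(0,\infty)\times E\mid |v|\le R\lambda\}.$$

For $z\in E$ with $|z|\le R$, write $\hat z=(1,z)$. Translation by $s\hat z$, $s\ge0$, maps $\Omega$ into itself. Hence

$$\mathbb P(D+s\hat z)=\exp(-s/\sigma)\,\mathbb P(D)\qquad\text{for Borel sets }D\subset\Omega .\tag{3}$$

This translation adds $s|x-z|^2$ and a constant to $g_\omega$.

*Step 1: the margin of a ball.* Let $\bar x$ denote the orthogonal projection of $x$ onto $E$. Put $\rho=r/4$ and $\rho'=(1+1/n)\rho$. For $z\in E$ define

$$I_z=\{x\in A\mid|\bar x-z|<\rho\},\qquad O_z=\{x\in A\mid|\bar x-z|>\rho'\}.$$

The set $Z=\{z\in E\mid I_z\ne\emptyset\}$ lies in the ball of radius $R$. Since $|x-\bar x|^2\le\rho^2/n$ on $A$, every $x\in I_z$ satisfies

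$$|a-z|^2-|x-z|^2\ge\rho^2/n\ge\beta/\sigma\qquad(a\in O_z),\tag{4}$$

$$|a-x|^2\le(3\rho)^2+(2\rho)^2<r^2\qquad(a\in A\setminus O_z).\tag{5}$$

Put $F_{p,\omega}=\xi(f(\cdot)-p)+g_\omega$. For $z\in Z$ define

$$\mu_p(z,\omega)=\inf_{O_z}F_{p,\omega}-\inf_{I_z}F_{p,\omega},\qquad \mu(z,\omega)=\sup_{p\in f(A)}\mu_p(z,\omega),$$

with $\inf\emptyset=+\infty$. The infima and the supremum can be taken over countable dense sets, so $\mu$ is a Borel function. By (4),

$$\mu(z,\omega+s\hat z)\ge\mu(z,\omega)+s\beta/\sigma\qquad(s\ge0).\tag{6}$$

*Step 2: failure forces a near-tie.* Let $D_z=\{\omega\in\Omega\mid|\mu(z,\omega)|\le\varepsilon\}$. Suppose that Definition 2.3 fails for $f+g_\omega e$ at a point $x$, and let $|z-\bar x|<\rho$.

Since $x\in W_\varepsilon(f+g_\omega e,A)$, it is an $\varepsilon$-minimizer of $F_{p,\omega}$ for $p=f(x)$. Thus $\mu(z,\omega)\ge-\varepsilon$. If $\mu(z,\omega)>\varepsilon$, then some $F_{p,\omega}$ has no $\varepsilon$-minimizer in $O_z$. By (5), this contradicts the choice of $x$.

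Hence $\omega\in D_z$ for all $z$ in a ball of radius $\rho$. Let $V_\rho$ be the volume of that ball. By Fubini's theorem, the probability to be estimated is at most

$$V_\rho^{-1}\int_Z\mathbb P(D_z)\,dz.\tag{7}$$

*Step 3: near-ties are rare.* Fix $z\in Z$ and $s_0\ge0$. By (6), for each $\omega$ the set $\{s\ge s_0\mid\omega\in D_z+s\hat z\}$ has diameter at most $2\varepsilon\sigma/\beta$. It is empty unless $\mu(z,\omega)\ge s_0\beta/\sigma-\varepsilon$. Integrating (3) over $s\ge s_0$, we obtain

$$\exp(-s_0/\sigma)\,\mathbb P(D_z)\le\frac{2\varepsilon}\beta\,\mathbb P\{\mu(z,\cdot)\ge s_0\beta/\sigma-\varepsilon\}.\tag{8}$$

For $s_0=0$, (7) and (8) give the bound $2(R/\rho)^n\varepsilon/\beta$.

*Step 4: few balls have a large margin.* For the second bound we may assume $\varepsilon\le\beta/2$, since otherwise it exceeds $1$. Taking $s_0=\sigma$ in (8) gives

$$\mathbb P(D_z)\le\frac{6\varepsilon}\beta\,\mathbb P\{\mu(z,\cdot)\ge\beta/2\}.\tag{9}$$

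Let $p_1,\dots,p_N$ realize $N=N(\beta/5)$. Fix $\omega$ and choose a minimizer $x_i$ of each $F_{p_i,\omega}$.

When $O_z\neq\emptyset$, the function $p\mapsto\mu_p(z,\omega)$ is $2$-Lipschitz and invariant under translation along $e$. So $\mu(z,\omega)\ge\beta/2$ implies $\mu_{p_i}(z,\omega)>0$ for some $i$. Then $x_i\notin O_z$, that is, $|z-\bar x_i|\le\rho'$. The same conclusion is trivial when $O_z=\emptyset$.

For each $\omega$, the set $\{z\in Z\mid\mu(z,\omega)\ge\beta/2\}$ therefore has volume at most $N(1+1/n)^nV_\rho\le3NV_\rho$. Inserting (9) into (7) and changing the order of integration gives $18N\varepsilon/\beta$. ■

**REMARK 3.2** For $m<\infty$, (2) shows that the probability of failure is at most

$$\frac{576\,n^2\varepsilon}{\alpha r^2}\Bigl(1+\frac{320\,n^2\operatorname{diam}f(A)}{\alpha r^2}\Bigr)^{m-1}.$$

This bound is polynomial in $n$ and does not involve the modulus of continuity of $f$.

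## 4. Conditions on the space of regularizers

The first bound of Theorem 3.1 does not depend on $f$ at all. We now determine which spaces of regularizers admit a bound of this kind.

**THEOREM 4.1** *Suppose that*

* *$m\ge2$,*
* *$X$ is a compact metric space without isolated points,*
* *$V\neq\{0\}$ is a finite-dimensional subspace of $C(X)$ with unit ball $B_V$.*

*The following conditions are equivalent.*

*(i) For every $r>0$ there is $C$ such that, for every problem $(f,A)$ in $X$ and every $\varepsilon>0$, the set of $g\in B_V$ for which $(f+ge,A)$ is not $(r,\varepsilon)$-well-posed has Lebesgue measure at most $C\varepsilon$.*

*(ii) For every $r>0$ there is $\varepsilon>0$ such that, for every problem $(f,A)$ in $X$, some $g\in B_V$ makes $(f+ge,A)$ $(r,\varepsilon)$-well-posed.*

*(iii) There are no points $z_0\in X$, $z_1,\dots,z_k\in X\setminus\{z_0\}$ and weights $\alpha_j\ge0$ with sum $1$ such that $g(z_0)=\sum_{j=1}^k\alpha_jg(z_j)$ for all $g\in V$.*

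PROOF. (iii) → (i). Map $X$ into $V^*$ by evaluation, and fix $z\in X$. The image of $X_z=\{x\mid\operatorname{dist}(x,z)\ge r/2\}$ has a compact convex hull. By (iii), this hull does not contain the image of $z$. Separation gives $h_z\in V$ and an open neighbourhood $U_z\subset X\setminus X_z$ of $z$ such that

$$h_z(a)-h_z(x)\ge1\qquad(a\in X_z,\ x\in U_z).$$

Cover $X$ by finitely many sets $U_z$. For those which meet $A$, define $\mu(z,g)$ as in the proof of Theorem 3.1, with $I_z=A\cap U_z$ and $O_z=A\cap X_z$. As in Step 2, failure of $(r,\varepsilon)$-well-posedness implies $|\mu(z,g)|\le\varepsilon$ for one of these $z$.

We have $\mu(z,g+sh_z)\ge\mu(z,g)+s$ for $s\ge0$. Hence, on each line $s\mapsto g+sh_z$, the inequality $|\mu|\le\varepsilon$ holds on a set of diameter at most $2\varepsilon$. Fubini's theorem gives (i), with $C$ depending only on the chosen functions $h_z$.

(i) → (ii). Take $\varepsilon$ so small that $C\varepsilon$ is less than the measure of $B_V$.

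(ii) → (iii). Suppose that such points and weights exist. Put $r=\frac12\min_{j\ge1}\operatorname{dist}(z_0,z_j)$, and let $\varepsilon>0$ be arbitrary. Take an $\varepsilon/4$-net $g_1,\dots,g_I$ of $B_V$. Choose pairwise distinct points $z_j^i$, where $1\le i\le I$ and $0\le j\le k$, such that

$$\operatorname{dist}(z^i_j,z_j)<r/4,\qquad |g(z_j^i)-g(z_j)|<\varepsilon/16\quad(g\in B_V).$$

By (1), there are $p_i\in Y$ with $\xi(p_i-p_{i'})\ge4+\varepsilon$ for $i\ne i'$. Let $A$ be the set of all $z^i_j$, and put

$$f(z_0^i)=p_i+(\varepsilon/4-g_i(z_0))e,\qquad f(z_j^i)=p_i-g_i(z_j)e\quad(j\ge1).$$

For $g\in B_V$ write $(f+ge)(z^i_j)=p_i+t^i_je$. For every $i$,

$$t^i_0-\sum_{j\ge1}\alpha_jt^i_j>\varepsilon/8,$$

so no $z^i_0$ is a solution.

Now take $i$ with $\|g-g_i\|\le\varepsilon/4$. Then $t^i_0-t^i_j<\varepsilon$ for all $j$, and $t^i_0-t^{i'}_j\le4+\varepsilon$ for $i'\ne i$. Hence $z^i_0\in W_\varepsilon(f+ge,A)$. Its distance from the solution set exceeds $r$. By Proposition 2.4, (ii) fails. ■

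**REMARK 4.2** Condition (iii) is the criterion of Šaškin 1962 for $V+\mathbb R1$ to be a Korovkin space. On $X=[0,1]^n$ it forces $\dim V\ge n+1$. Otherwise evaluation would embed the cube in $\mathbb R^n$, and by invariance of domain the image would contain a segment. Thus the space spanned by $x_1,\dots,x_n,|x|^2$ has the least possible dimension. In particular, linear terms $\langle v,x\rangle e$ alone do not satisfy (ii).

## 5. Stability results

**THEOREM 5.1** *Suppose that*

* *$A\subset\mathbb R^n$ is nonempty and compact,*
* *$f:A\to Y$ is continuous.*

*Then, for Lebesgue almost every $(\lambda,c)\in(0,\infty)\times\mathbb R^n$, the problem $(f_{\lambda,c},A)$ is weakly well-posed, has (CP), and is stable with modulus*

$$\psi(\varepsilon)=\bigl(\varepsilon\log^2(1/\varepsilon)\bigr)^{1/\kappa},\qquad\kappa=\min\{n+2,2m\}.$$

*In particular, it is Hölder stable of every order $\theta\in(0,1/\kappa)$.*

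PROOF. Apply Theorem 3.1 with $E=\mathbb R^n$, $\alpha=1$ and a large integer $R$. Together with (2), it bounds the probability of failure by $C\varepsilon r^{-\kappa}$, where $C$ does not depend on $r$ or $\varepsilon$.

Put $r_j=2^{-j}$ and $\varepsilon_j=j^{-2}2^{-j\kappa}$. By the Borel–Cantelli lemma, almost surely the problem is $(r_j,\varepsilon_j)$-well-posed for all large $j$. The density of $(\lambda,c)$ is positive for $\lambda>0$ and $|c|<R$. Letting $R\to\infty$, we get the same conclusion for Lebesgue almost every parameter.

Proposition 2.4 now gives weak well-posedness and (CP). For small $\varepsilon$, choose $j$ with $\varepsilon_{j+1}<2\varepsilon\le\varepsilon_j$. Then $j=O(\log(1/\varepsilon))$ and $r_j^\kappa=O(j^2\varepsilon)$. Hence $r_j+\varepsilon_j/2=O(\psi(\varepsilon))$, and Proposition 2.4 gives both estimates of Definition 2.2. ■

We state the consequence for the parametric problems of Bednarczuk 1994. Theorem 6.7 of that paper assumes weak well-posedness and (CP), and gives upper Hausdorff continuity. After regularization both assumptions hold automatically, and the continuity is two-sided.

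**COROLLARY 5.2** *Suppose that*

* *$f:\mathbb R^n\to Y$ is continuous,*
* *$U$ is a topological space and $\mathcal R:U\rightrightarrows\mathbb R^n$ has nonempty compact values,*
* *$\mathcal R$ is Hausdorff continuous at $u_0$.*

*Then, for almost every $(\lambda,c)$, the solution multifunction $\mathcal S(u)=S(f_{\lambda,c},\mathcal R(u))$ and the performance multifunction $u\mapsto f_{\lambda,c}(\mathcal S(u))$ are Hausdorff continuous at $u_0$. If $f$ is locally Lipschitz, then for each $\theta\in(0,1/\kappa)$ there is $C$ such that, for $u$ near $u_0$,*

$$d_H(\mathcal S(u),\mathcal S(u_0))\le C\,d_H(\mathcal R(u),\mathcal R(u_0))^\theta .$$

PROOF. The function $f_{\lambda,c}$ is uniformly continuous on a neighbourhood of $\mathcal R(u_0)$. So the distance between the problems at $u$ and $u_0$ tends to $0$. In the Lipschitz case it is $O(d_H(\mathcal R(u),\mathcal R(u_0)))$. Apply Theorem 5.1 with $A=\mathcal R(u_0)$. ■

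Bednarczuk 1994 also considers the stronger requirement that every open set containing $\Pi(0)$ contains $\Pi(k)$ for small $k$. It cannot be included in Theorem 5.1.

**EXAMPLE 5.3** Let $\mathcal K=\mathbb R^2_+$, $e=(1,1)$ and $A=[0,1]\cup\{2\}$. Put $f(x)=(x-\frac12,\,2-x)$ on $[0,1]$ and $f(2)=0$. If $|g|\le\frac1{10}$ and $|g'|<1$ on $[0,2]$, then

$$S(f+ge,A)=[0,x_*)\cup\{2\},$$

where $x_*\in(0,1)$ solves $x_*-\frac12+g(x_*)=g(2)$. The point $x_*$ belongs to $\Pi(\varepsilon e)$ for every $\varepsilon>0$. So the requirement fails for the open set $\mathbb R\setminus\{x_*\}$.

The polynomial dependence on $n$ in Theorem 3.1 allows us to pass to infinite-dimensional decision spaces.

**THEOREM 5.4** *Suppose that*

* *$(f,A)$ is a problem in an infinite-dimensional separable Hilbert space $X$, and $m<\infty$,*
* *for some $s>1/2$ there are $n$-dimensional subspaces $E_n$ with $\sup_{x\in A}\operatorname{dist}(x,E_n)=O(n^{-s})$.*

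*Then, for a dense set of $(\lambda,c)\in(0,\infty)\times X$, the problem $(f_{\lambda,c},A)$ is weakly well-posed, has (CP), and is Hölder stable of every positive order*

$$\theta<\frac1{2m}\cdot\frac{2s-1}{2s+1}.$$

PROOF. Fix $\omega_0=(\lambda_0,\lambda_0c_0)$, $\alpha>0$ and $R\ge1+\max_A|x|$. Put $r_j=2^{-j}$. Choose $n_j=O(r_j^{-2/(2s-1)})$ so that $A$ lies within $r_j/(4\sqrt{n_j})$ of $E_{n_j}$.

Let $\omega_j=(\lambda_j,\lambda_jc_j)$, $j\ge1$, be independent and distributed as in Theorem 3.1, with subspace $E_{n_j}$ and mean $\alpha/j^2$. The expectation of $\sum_{j\ge1}\lambda_j$ is at most $2\alpha$. Since $|c_j|\le R$, the series $\omega=\sum_{j\ge0}\omega_j$ converges almost surely.

Condition on all terms except $\omega_j$, and apply Theorem 3.1 to $f+g_{\omega-\omega_j}e$. This function has the same covering numbers $N(t)$ as $f$. By (2), the probability that $f+g_\omega e$ is not $(r_j,r_j^q)$-well-posed is at most

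$$Cr_j^q\,(j^2n_j^2/r_j^2)^m\le C'j^{2m}r_j^{\,q-q_0},\qquad q_0=2m\,\frac{2s+1}{2s-1}.$$

This is summable for every rational $q>q_0$. By the Borel–Cantelli lemma and Proposition 2.4, the stated properties hold almost surely.

With probability at least $1/2$ we also have $\sum_{j\ge1}\lambda_j\le4\alpha$. Then $\omega$ is within $4\alpha(1+R)$ of $\omega_0$. Since $\alpha$ is arbitrary, density follows. ■

## 6. Sharpness of the exponent

In this section $m\ge2$, so $\kappa\ge3$, and $Q=[0,1]^n$.

For integers $l\ge3$ and $L\ge1$, consider the smooth functions whose derivatives of orders $0,\dots,l$ have norm at most $L$ on $Q$. Let $\mathcal G_{l,L}$ be the closure of this set in $C(Q)$. It is compact, and its elements are $C^2$ functions with $|\nabla g|\le L$ and $\|D^2g\|\le L$. By Kolmogorov, Tikhomirov 1959, for $0<\delta<1$ it contains a $\delta$-net of at most $\exp(C\delta^{-n/l})$ elements, where $C=C(n,l,L)$.

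We first work with finite sets $\Gamma\subset Q\times Y$ in place of graphs. The gap of $(x,y)\in\Gamma$ under the regularizer $g$ is

$$\Delta^\Gamma_g(x,y)=\max_{(x',y')\in\Gamma}\bigl[-\xi\bigl(y'+g(x')e-y-g(x)e\bigr)\bigr].$$

We need the following property.

$(*)$ *For every $g\in\mathcal G_{l,L}$ there is $(x,y)\in\Gamma$ such that $\Delta^\Gamma_g(x,y)<r^q$, while $\Delta_g^\Gamma(x',y')>0$ for all $(x',y')\in\Gamma$ with $|x'-x|<2r$.*

The construction places nearly $r^{-(\kappa-2)}$ pairs of scalar problems side by side in $Y$. In each pair the two optimal values differ by at most about $r^2$, while the minimizers are at least $2r$ apart. Random offsets then produce, for every $g$, a near-tie in one of the pairs.

**PROPOSITION 6.1** *Let $2<q<\kappa$, and let $l\ge3$ satisfy $qn/l<(\kappa-q)/2$. There is a sequence $r_J\to0$ with the following property. For every $L$ and every $z\in\operatorname{int}Q$ there are finite sets $\Gamma_J$, converging to $\{(z,0)\}$ in the Hausdorff metric, which satisfy $(*)$ with $r=r_J$ for all large $J$.*

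PROOF. Put $k=\kappa-2$ and $d=\lceil k/2\rceil$. Then $d\le k\le n$ and $d<m$, so we may use (1). Fix an integer $M\ge16$ with $M^{(\kappa-q)/2}\ge16^n$.

Each of the grids $\frac8M\mathbb Z^n\cap[0,\frac12]^n$ and $\mathbb Z^d\cap[0,M^2/4]^d$ has at least $16^{-n}M^k>1$ points. Choose a subset $\mathcal D$ of the first grid with $\lceil16^{-n}M^k\rceil$ elements, and an injection $\pi$ of $\mathcal D$ into the second. For $J\ge L$ put

$$t=J^{-2},\qquad r=r_J=tM^{-J-1},\qquad T=8ntM^{-2J},\qquad\delta=r^q\le T .$$

*Step 1: a family of scalar problems.* For a word $a=(a_1,\dots,a_J)\in\mathcal D^J$, let $U(a)$ be the finite set of all $u=(u_1,\dots,u_J)$ with

$$u_j\in M^{-j}(\mathbb Z^n+a_j),\qquad|u_j|_\infty\le L+1 .$$

Put

$$x(u)=z+t\sum_ju_j,\qquad s(u)=\frac t2\sum_j|u_j|^2 .$$

Both $x(u)-z$ and $s(u)$ are $O(1/J)$, so $x(u)\in\operatorname{int}Q$ for large $J$.

For $g\in\mathcal G_{l,L}$ let $\Phi(u)=s(u)+g(x(u))$ and $v_g(a)=\min_{U(a)}\Phi$. Write $w=-\nabla g(x(u))$. Since $LtJ\le1$, Taylor's formula gives, whenever $x(u+h)\in Q$,

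$$\Phi(u+h)-\Phi(u)\le t\sum_j\bigl(\langle u_j-w,h_j\rangle+|h_j|^2\bigr).\tag{10}$$

If $u$ minimizes $\Phi$ on $U(a)$, then

$$|u_j-w|_\infty\le M^{-j}\qquad(j=1,\dots,J).\tag{11}$$

Otherwise we could move one coordinate of $u_j$ by $M^{-j}$ towards the corresponding coordinate of $w$. The new point would lie in $U(a)$, and by (10) it would have a smaller value.

*Step 2: the values are close and the minimizers are separated.* Let $a$ and $a'$ first differ in position $i$. Let $u,u'$ be corresponding minimizers, with associated vectors $w,w'$. We claim that

$$|v_g(a)-v_g(a')|\le8ntM^{-2i},\tag{12}$$

$$|x(u)-x(u')|\ge2r.\tag{13}$$

For (12), keep $u_j$ for $j<i$. For $j\ge i$, replace $u_j$ by a point of $M^{-j}(\mathbb Z^n+a'_j)$ within $M^{-j}$ of $w$ in the maximum norm. The result lies in $U(a')$, and by (11) the increments satisfy $|h_j|_\infty\le2M^{-j}$. By (10),

$$v_g(a')-v_g(a)\le6nt\sum_{j\ge i}M^{-2j}\le8ntM^{-2i}.$$

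The opposite estimate follows by symmetry.

For (13), note that

$$\sum_{j\le i}(u_j-u_j')\in M^{-i}(\mathbb Z^n+a_i-a_i').$$

This vector therefore has maximum norm at least $8M^{-i-1}$. Put $\ell=|x(u)-x(u')|$, so that $|w-w'|\le L\ell$. By (11),

$$\sum_{j>i}|u_j-u_j'|_\infty\le4M^{-i-1}+JL\ell .$$

Hence $\ell\ge4tM^{-i-1}-tJL\ell$. This gives $\ell\ge2tM^{-i-1}\ge2r$.

*Step 3: choice of offsets.* Label two distinct elements of $\mathcal D$ by $0$ and $1$. We use only the words $(b,0)$ and $(b,1)$ with $b\in\mathcal D^{J-1}$. We claim that, for large $J$, there are numbers $\tau_b\in[-2T,2T]$ such that every $g\in\mathcal G_{l,L}$ admits some $b$ with

$$0<v_g(b,1)+\tau_b-v_g(b,0)<\delta.\tag{14}$$

Choose the $\tau_b$ independently and uniformly. By (12), $|v_g(b,1)-v_g(b,0)|\le T$. So, for fixed $g$ and $b$, the expression in (14) lies in $(\delta/4,3\delta/4)$ with probability $\delta/(8T)$.

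Take a $\delta/8$-net of $\mathcal G_{l,L}$. The probability that some element of the net has no such $b$ is at most

$$\exp\bigl(C\delta^{-n/l}-|\mathcal D|^{J-1}\delta/(8T)\bigr).$$

With positive constants independent of $J$,

$$\delta^{-n/l}\le C_1J^{2qn/l}M^{Jqn/l},\qquad|\mathcal D|^{J-1}\delta/T\ge c_1J^{-2q}M^{J(\kappa-q)/2}.$$

By the choice of $l$, the probability is less than $1$ for large $J$. Changing $g$ by at most $\delta/8$ changes the expression in (14) by at most $\delta/4$. The claim follows.

*Step 4: the vector problem.* Put

$$p(b)=24nt\sum_{j<J}M^{-2j}\pi(b_j)\in\mathbb R^d\subset Y.$$

If $b$ and $b'$ first differ in position $i$, then (1) gives

$$\xi(p(b')-p(b))\ge24nt\bigl(M^{-2i}-\tfrac13M^{-2i}\bigr)=16ntM^{-2i}.\tag{15}$$

Let $\Gamma=\Gamma_J$ consist of all pairs

$$\bigl(x(u),\ p(b)+(s(u)+\iota\tau_b)e\bigr),\qquad b\in\mathcal D^{J-1},\quad \iota\in\{0,1\},\quad u\in U(b,\iota).$$

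These sets converge to $\{(z,0)\}$. After regularization by $g$, the value of such a pair is $p(b)+(\Phi(u)+\iota\tau_b)e$. We call $\Phi(u)+\iota\tau_b$ its height.

Given $g$, take $b$ as in (14). Let $(x,y)\in\Gamma$ come from a minimizer of $\Phi$ on $U(b,1)$. Its height exceeds that of any element with the same $b$ by less than $\delta$. If $b'$ first differs from $b$ in position $i<J$, then by (12) its height exceeds that of any element belonging to $b'$ by at most

$$8ntM^{-2i}+4T\le16ntM^{-2i}.$$

In view of (15), $\Delta^\Gamma_g(x,y)<\delta=r^q$.

Finally, an element $(x',y')$ with zero gap must come from a minimizer of $\Phi$ on its own set $U(b',\iota)$. By (14), $(b',\iota)\ne(b,1)$. Hence $|x'-x|\ge2r$ by (13). This proves $(*)$. ■

**THEOREM 6.2** *Let $m\ge2$. There is a dense $G_\delta$ set of functions $f\in C(Q,Y)$ such that, for every $g\in C^\infty(\mathbb R^n)$ and every $\theta>1/\kappa$, the problem $(f+ge,Q)$ is not Hölder stable of order $\theta$. Both estimates of Definition 2.2 fail, and the second fails even for perturbations of the objective alone.*

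PROOF. Fix a rational $q\in(2,\kappa)$, an integer $l=l(q)$ as in Proposition 6.1, and integers $L,\nu\ge1$. Write $\mathcal G=\mathcal G_{l,L}$. Let $\mathcal U$ be the set of $F\in C(Q,Y)$ for which there are $r\in(0,1/\nu)$ and $x\in Q$ with

$$\Delta_F(x)<r^q,\qquad\Delta_F(x')>0\quad\text{for all }x'\in Q\text{ with }|x'-x|\le r.\tag{16}$$

The set $\mathcal U$ is open. Since $\mathcal G$ is compact, the set

$$\mathcal O=\{f\mid f+ge\in\mathcal U\text{ for all }g\in\mathcal G\}$$

is open too. We show that it is dense. Let $f_0\in C(Q,Y)$ and $\eta>0$.

*Step 1: a finite model.* Choose distinct points $z_1,\dots,z_I\in\operatorname{int}Q$, $I\ge2$, such that every $x\in Q$ admits $i$ with

$$\|f_0(x)-f_0(z_i)\|+L|x-z_i|\le\eta .$$

Choose points $y_i$ within $\eta$ of $f_0(z_i)-5\eta e$ which are pairwise distinct modulo $\mathbb Re$. For every $g$, the points $y_i+g(z_i)e$ are distinct, and one of them is minimal among them. By compactness of $\mathcal G$, there is $\gamma>0$ with

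$$\max_i\min_{j\ne i}\xi\bigl(y_j+g(z_j)e-y_i-g(z_i)e\bigr)\ge\gamma\qquad(g\in\mathcal G).\tag{17}$$

Apply Proposition 6.1 at each $z_i$, with a common large $J$, and translate the resulting set by $(0,y_i)$. We obtain sets $\Gamma^i$ satisfying $(*)$ with a common $r<1/\nu$. We may assume that their projections onto $Q$ are more than $2r$ apart, and that

$$\|y-y_i\|+L|x-z_i|+\|f_0(x)-f_0(z_i)\|\le\min\{\eta,\gamma/2\}\qquad((x,y)\in\Gamma^i).$$

The union $\Gamma$ of these sets also satisfies $(*)$. Indeed, if $i$ attains the maximum in (17), the other sets do not change the gap of any element of $\Gamma^i$.

Since $\Gamma$ is finite and $\mathcal G$ is compact, $(*)$ holds with a uniform margin $\zeta>0$. That is, for each $g$ we can choose $(x,y)$ with gap at most $r^q-\zeta$, so that all elements with $|x'-x|<2r$ have gap at least $\zeta$.

*Step 2: extension to the cube.* For each $(x,y)\in\Gamma$ choose a small closed ball $B_{x,y}\subset Q$ lying within distance $h$ of $x$. Choose these balls pairwise disjoint. On $B_{x,y}$ put $f=(1-\chi)f_0+\chi y$. Here $\chi$ is continuous with values in $[0,1]$, equals $1$ at the centre and vanishes on the boundary. Outside the balls put $f=f_0$.

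For small $h$ we have $\|f_0-5\eta e-y\|\le3\eta$ on $B_{x,y}$. Hence $f\succeq y$ there, and $\|f-f_0\|_\infty\le(3+5\|e\|)\eta$.

Let $g\in\mathcal G$ and $F=f+ge$. The choices above give three estimates.

* On $B_{x,y}$ we have $F\succeq y+(g(x)-Lh)e$.
* At the centre of $B_{x,y}$ we have $F\preceq y+(g(x)+Lh)e$.
* At each point outside the balls we have $F\succeq y+(g(x)+2\eta)e$ for some $(x,y)\in\Gamma$.

Take $2Lh<\min\{\zeta,\eta\}$ and $2h<r$. Then $\Delta_F>0$ outside the balls. On $B_{x,y}$ we have $\Delta_F\ge\Delta^\Gamma_g(x,y)-2Lh$, and at its centre $\Delta_F\le\Delta^\Gamma_g(x,y)+2Lh$. So (16) holds at the centre of the ball belonging to the element selected in Step 1. Thus $f\in\mathcal O$, and $\mathcal O$ is dense.

*Step 3: conclusion.* By Baire's theorem, the intersection of the sets $\mathcal O$ over all $q,L,\nu$ is a dense $G_\delta$ set. Let $f$ belong to it, let $g$ be smooth, and put $F=f+ge$.

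Given $\theta>1/\kappa$, choose a rational $q\in(2,\kappa)$ with $q\theta>1$. Then $g\in\mathcal G_{l(q),L}$ for some $L$. By (16), there are arbitrarily small $r$ and points $x$ such that, with $\varepsilon=r^q$,

$$x\in W_\varepsilon(F,Q),\qquad\operatorname{dist}(x,WS(F,Q))\ge r .$$

Since $r/\varepsilon^\theta\to\infty$, estimate (i) of Definition 2.2 fails.

For (ii), put $F'=F-2\varepsilon\chi e$, where $\chi(x')=\max\{0,1-2|x'-x|/r\}$. The function $\xi(F'(\cdot)-F(x))$ equals $-2\varepsilon$ at $x$. It is at least $-\varepsilon$ wherever $\chi=0$. Hence $S(F',Q)$ contains a point within $r/2$ of $x$. That point is at distance at least $r/2$ from $S(F,Q)$, whereas $\|F'-F\|_\infty=2\|e\|r^q$. So (ii) fails as well. ■

Theorems 5.1 and 6.2 together determine the typical behaviour. For $m\ge2$, a Baire-typical $f\in C(Q,Y)$ and almost every $(\lambda,c)$, the supremum of the orders of Hölder stability of $(f_{\lambda,c},Q)$ is exactly $1/\min\{n+2,2m\}$.
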